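# On the domination number of class cover catch digraphs for Brownian data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study class cover catch digraphs whose $n$ target and $m$ non-target observations are independent Brownian paths on $[0,1]$, with $m$ fixed and $n\to\infty$. For the supremum distance, the domination number is almost surely of order $\sqrt{m\log n}$, with absolute constants. For the $L^2$ distance it eventually lies between $n^{c}$ and $n^{1-c}$, where $c>0$ is absolute. When the non-target class is the single path $0$ and the distance is the supremum distance, the domination number is almost surely asymptotic to $\sqrt{2\log n}$.

*Keywords:* Class cover problem; Random digraph; Domination number; Functional data; Brownian motion

## 1. Class cover catch digraphs for function-valued data

Let $\mathscr W$ be the space of continuous functions on $[0,1]$ that vanish at $0$, and let $\mu$ be Wiener measure. Distance is measured in the supremum norm $\|\cdot\|$, except in Section 3.3, where we use the $L^2$ norm $\|\cdot\|_2$. The target class $\mathscr X=\{X_1,\dots,X_n\}$ consists of the first $n$ terms of an independent sequence with law $\mu$. Given a non-target class $\mathscr Y=\{y_1,\dots,y_m\}\subset\mathscr W$, put
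$$B(x):=\{z\in\mathscr W:\ \|z-x\|<\min_j\|y_j-x\|\}.$$

**Definition.** The *class cover catch digraph* has vertex set $\mathscr X$ and an edge from $x$ to $z$ whenever $z\in B(x)$. Its *domination number* $\gamma$ is the least number of balls $B(x)$, $x\in\mathscr X$, that cover $\mathscr X$. We call the digraph a *Wiener-random $\mathscr C_{n,m}$-graph* if $y_1,\dots,y_m$ are independent Brownian paths, independent of the target sequence.

These digraphs were introduced by Priebe et al. (2001). For uniform data on an interval and fixed $m$, they found the limit law of $\gamma$ to be $m+1+\mathrm{Binomial}(m-1,4/9)$. Later work gives a strong law (DeVinney and Wierman, 2002), a central limit theorem (Xiang and Wierman, 2009) and results for non-uniform data (Ceyhan, 2008) on the line, and a law of large numbers in higher dimensions (Ceyhan et al., 2021). In Euclidean $\mathbb R^q$, $\gamma$ is at most $m$ times a constant depending on $q$, whatever the value of $n$ (see DeVinney and Priebe, 2006).

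Priebe et al. (2001) remark that their model makes sense for function-valued observations. We ask how many balls such data require. We know of no earlier determination of the growth of $\gamma$ for a process with infinite-dimensional support. The closest work concerns nearest neighbor rules and their compression in infinite dimensions (Cérou and Guyader, 2006; Kontorovich et al., 2017), and the entropy and quantization of Gaussian measures (Kuelbs and Li, 1993; Dereich et al., 2003). Arguments based on nets bound $\gamma$ by a power of $n$. A power is indeed necessary in $L^2$ (Theorem 3). In the supremum norm, for fixed $m$ and large $n$, the correct order is only $\sqrt{m\log n}$ (Theorem 1), so the dependence on $m$ is sublinear. Theorem 2 gives the exact constant for $\mathscr Y=\{0\}$.

The rate has an informal explanation. A supremum-norm ball is a tube, and it excludes $y_j$ as soon as one wall meets $y_j$ at a single time. A center with a narrow spike arranges this while excluding little more than a half-space. Two opposite spikes at the same time therefore catch almost every path near $y_j$. A sample of size $n$ supplies centers with energy of order $\log n$. When this energy is shared among $m$ spikes, a pair of opposite spikes fails with probability about $\exp(-c\sqrt{(\log n)/m})$. It takes about $\sqrt{m\log n}$ pairs to reduce the failure probability to $1/n$.

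## 2. Domination number for Brownian samples

Write $L:=\log n$, $[m]:=\{1,\dots,m\}$ and $\psi(s):=\sqrt{s\log(e/s)}$. The *energy* of an absolutely continuous $h\in\mathscr W$ is $\mathscr E(h):=\int_0^1h'^2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We condition on $\mathscr Y$ throughout. Inequalities are asserted for sufficiently large $n$. The threshold, and the constants in $O(\cdot)$, may depend on $\mathscr Y$ and on fixed parameters. *Eventually* means almost surely for all sufficiently large $n$.

We use five standard facts. For (G1) see Borell (1975), for (G2)–(G4) see Li and Shao (2001), and for (G5) see Karlin and Rinott (1980).

**(G1)** If $S$ is closed and $\mu(S)\ge1/2$, then $\mu(S+\{h:\mathscr E(h)\le v^2\})\ge1-e^{-v^2/2}$ for $v>0$. Consequently, a continuous seminorm $F$ with $F(h)^2\le\sigma^2\mathscr E(h)$ satisfies
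$$\mu\Big(F>\big(2\textstyle\int F^2d\mu\big)^{1/2}+\sigma v\Big)\le e^{-v^2/2}.$$

**(G2)** If $S$ is a symmetric Borel set, then $\mu(\varphi+S)\ge e^{-\mathscr E(\varphi)/2}\mu(S)$.

**(G3)** (Khatri–Šidák.) If $S$ is closed, convex and symmetric, then $\mu(S\cap\{|z(t)|\le a\})\ge\mu(S)\,\mu(|z(t)|\le a)$.

**(G4)** For every $y$ and $0<a\le1$, we have $\mu(\|z-y\|_2\le a)\le e^{-c/a^2}$.

**(G5)** (FKG.) Consider Brownian motion at finitely many times, possibly conditioned on some values being fixed or lying in given half-lines. The probability of an intersection of increasing events is at least the product of their probabilities. The same holds for decreasing events.

By Lévy's modulus of continuity there is an absolute $C_0\ge2$ such that
$$\mathscr A:=\{b\in\mathscr W:\ |b(t)-b(s)|\le C_0\psi(|t-s|)\text{ for all }s,t\}$$
has measure at least $1/2$.

**Definition.** A path is *tame* if it equals $h+b$ with $\mathscr E(h)\le6L$ and $b\in\mathscr A$. We fix one such decomposition for each tame path.

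By (G1) and the Borel–Cantelli lemma, all of $X_1,\dots,X_n$ are eventually tame. (For this description of Gaussian samples see Goodman, 1988.)

**Lemma 1.** *Fix $\varepsilon>0$. The tame sample paths of norm greater than $\varepsilon\sqrt L$ are dominated by $O(1)$ vertices.*

**Proof.** The set $\{h:\mathscr E(h)\le6\}$ is compact, and $\|b\|\le C_0$ on $\mathscr A$. Hence the tame paths can be divided into $O(1)$ classes of diameter less than $\varepsilon\sqrt L/2$. If $\|x\|>\varepsilon\sqrt L$, the radius of $B(x)$ exceeds this diameter. □

**Lemma 2.** *Let $\varepsilon>0$ and $k=k(n)\le L$. Let $\mathscr T_n$ be Borel sets with $\mathscr X\subset\mathscr T_n$ eventually. Suppose that, for large $n$, any $k$ balls $B(x)$ with $x\in\mathscr T_n$ leave measure at least $n^{-1+\varepsilon}$ uncovered. Then $\gamma>k$ eventually.*

**Proof.** The probability that some $k$ sample paths in $\mathscr T_n$ dominate is at most $n^k\exp(-(n-k)n^{-1+\varepsilon})$, which is summable. □

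Given $\lambda,A>0$ and a tame path $z=h+b$, define its *excess* at $t$ by
$$D(t):=\sup_{s:\ t+s\in[0,1]}\Big(|h(t+s)-h(t)|-\lambda|s|-\tfrac A2\sqrt{|s|}\Big)\ \ge0 .$$
The next lemma is a variant of the Hardy–Littlewood maximal inequality.

**Lemma 3.** *Let $a\ge0$. In a set of times with mutual distances at least $d$, the number with $D(t)>a$ is at most*
$$\frac{12L}{A^2/4+2a\lambda}+\frac{12L}{\lambda^2d}.$$

**Proof.** By Cauchy–Schwarz, each such time is an endpoint of a closed interval $I$ with
$$\int_Ih'^2\ge\lambda^2|I|+A^2/4+2a\lambda .$$
A minimal subfamily with the same union covers each point at most twice, so its energies sum to at most $12L$. This bounds both the number of its intervals and their total length. Finally, $I$ contains at most $1+|I|/d$ of the times. □

## 3. Wiener-random $\mathscr C_{n,m}$-graphs

Independent Brownian paths $y_1,\dots,y_m$ are almost surely distinct and have the following properties.

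**(Y1)** $|y_j(t)-y_j(s)|\le2\psi(|t-s|)$ whenever $|t-s|$ is small enough.

**(Y2)** Every strict ordering of $y_1(t),\dots,y_m(t)$ holds on some open interval.

**(Y3)** There is $c_{\mathscr Y}>0$ such that any four of the paths have values of diameter at least $c_{\mathscr Y}t$ at every time $t\in(0,1]$.

Property (Y1) is Lévy's theorem. For (Y2), a given ordering occurs at infinitely many of the times $1/k$ with probability at least $1/m!$, and hence almost surely by Blumenthal's law. For (Y3), project four paths orthogonally to $(1,1,1,1)$ to obtain a three-dimensional Brownian motion $W$. Its time inversion $sW(1/s)$ avoids the origin for $s\ge1$ and tends to infinity.

We first construct the centers used in the upper bound. Fix $\Lambda\ge1$ and put
$$u:=\frac{\sqrt{L/m}}{24C_0},\qquad\delta:=e^{-u},\qquad A:=12C_0\sqrt u,$$
$$\lambda:=\Lambda\sqrt L,\qquad r:=\frac{\sqrt L}{16m\Lambda},\qquad\rho:=(A+2)\sqrt\delta .$$
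The excess $D$ is taken with these values of $\lambda$ and $A$. Note that
$$C_0\psi(s)\le\tfrac A8\sqrt{s\vee\delta}\qquad(0\le s\le1).\tag{1}$$

**Definition.** A *thorn* is a triple $(t,j,\sigma)\in(0,1)\times[m]\times\{\pm1\}$. A *pattern* is a set of at most $m$ thorns such that

(a) their intervals $[t-\Lambda^{-2},t+\Lambda^{-2}]$ are disjoint subsets of $[0,1]$;

(b) for each $i\in[m]$, some thorn satisfies $\sigma(y_j(t)-y_i(t))\ge0$.

**Lemma 4.** *For each pattern there is a set of paths $x$, of measure at least $n^{-2/3}$, such that $B(x)$ contains every tame $z$ with $\|z\|\le r/2$ and*
$$\sigma(z(t)-y_j(t))>\rho+D(t)\quad\text{for every thorn }(t,j,\sigma)\text{ of the pattern}.\tag{2}$$

**Proof.** Let $g(s):=\lambda|s|+A\min(\sqrt{|s|},|s|/\sqrt\delta)$. Let $\varphi$ be the sum, over the thorns, of the functions
$$\sigma\big(r+\sigma y_j(t)+\sqrt\delta-g(\cdot-t)\big)_+ .$$
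Each is supported within $2r/\lambda\le\Lambda^{-2}$ of its time $t$ and has energy at most $8r\lambda+A^2(4+u)\le L/m$. Thus $\mathscr E(\varphi)\le L$.

Take $x=\varphi+b$, where $b\in\mathscr A$ and $|b(t)|\le\sqrt\delta$ at every thorn time. By (G2) and (G3), these paths have measure at least $\frac12n^{-1/2}(\sqrt\delta/2)^m\ge n^{-2/3}$. At each thorn $\sigma(x(t)-y_j(t))\ge r$. By (b), the radius of $B(x)$ is therefore at least $r$.

It remains to show that $\|x-z\|<r$. Off the supports, $|x-z|\le C_0+r/2<r$. On the support of a thorn, $\sigma(x-z)\ge-C_0-r/2>-r$. There, (1) also gives
$$\begin{aligned}\sigma(x-z)(t+s)-r\le{}&-\sigma(z(t)-y_j(t))+2\sqrt\delta+D(t)\\&+\lambda|s|+\tfrac{3A}4\sqrt{|s|\vee\delta}-g(s).\end{aligned}$$
Since $g(s)\ge\lambda|s|+A\sqrt{|s|\vee\delta}-A\sqrt\delta$, the right side is negative by (2). □

For the lower bound we show that a center must divide its energy among the non-target paths. Put $U:=\lceil\sqrt{L/m}\rceil$. Let $I_\ell(t)$ be the cell containing $t$ in the dyadic partition of $[0,1]$ of mesh $2^{-\ell}$.

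**Lemma 5.** *Let $x$ be tame. For each $j$ there are a time $t_j$, a sign $\sigma_j$ and numbers $e_j(\ell)\ge0$, $\ell\ge U$, such that*
$$\sum_{j=1}^m\sum_{\ell\ge U}e_j(\ell)\le216L,$$
*and $z\notin B(x)$ whenever, for some $j$, some $\ell\ge U$ and some $\tau\in I_\ell(t_j)$,*
$$\sigma_j(y_j(\tau)-z(\tau))\ge2^{-\ell/2}\Big(\sqrt{e_j(\ell)}+2C_0\sqrt\ell\Big).\tag{3}$$

**Proof.** Write $x=h+b$, and let $r_x$ be the radius of $B(x)$. Choose $t_j,\sigma_j$ with $\sigma_j(x-y_j)(t_j)=\|x-y_j\|$. Call $j$ *tight* if $\|x-y_j\|\le r_x+L^{-2}$. Set $e_j(\ell):=2^\ell\operatorname{osc}(h,I_\ell(t_j))^2$ for tight $j$, and $e_j(\ell):=0$ otherwise.

On $I_\ell(t_j)$, the oscillations of $b$ and $y_j$ sum to at most $2C_0\sqrt{\ell2^{-\ell}}$. The oscillation of $h$ is at most $\sqrt{6L2^{-U}}\le L^{-2}$. So (3) implies $\sigma_j(x-z)(\tau)\ge r_x$, whether or not $j$ is tight.

Let $a_\ell^2$ be the energy of $h$ on $I_\ell(t_j)\setminus I_{\ell+1}(t_j)$. Cauchy–Schwarz gives $\sqrt{e_j(\ell)}\le\sum_{i\ge0}2^{-(i+1)/2}a_{\ell+i}$. By Young's inequality,
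$$\sum_{\ell\ge U}e_j(\ell)\le6\int_{I_U(t_j)}h'^2 .$$
It now suffices to show that no cell of level $U$ contains $t_j$ for seven tight indices.

Otherwise four of these indices have the same sign $\sigma$. At any time $t$ in the cell, each of the four satisfies $|\sigma(x-y_j)(t)-r_x|\le L^{-2}$. By (Y3), $t=O(L^{-2})$. Tameness and (Y1) then give $|(x-y_j)(t)|=o(1)$, so $r_x=o(1)$, uniformly in $x$. But distinct tight indices $j,j'$ satisfy $\|y_j-y_{j'}\|\le2r_x+2L^{-2}$, which is impossible for large $n$. □

### 3.1. Main result

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every fixed $m\ge1$, the Wiener-random $\mathscr C_{n,m}$-graph with the supremum distance eventually satisfies*
$$c\sqrt{m\log n}\ \le\ \gamma\ \le\ C\sqrt{m\log n}.$$

**Proof of the upper bound.** *Times.* By (Y2) we can choose distinct *sites* $p(j,T)\in(0,1)$, one for each $j\in[m]$ and $T\subset[m]\setminus\{j\}$, at which the $m$ values are distinct and $\{i:y_i>y_j\}=T$. There are $M:=m2^{m-1}$ sites.

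Choose $\eta>0$ so that the values at each site differ by at least $10\eta$. Choose $\omega>0$ so that the intervals $[p-2\omega,p+2\omega]$ are disjoint subsets of $(0,1)$, on each of which every $y_i$ oscillates by at most $\eta$. On these intervals the values differ by at least $8\eta$.

Let $R:=(2M)^m$ and $d:=\eta/(2R\lambda)$. Let $N$ be the least multiple of $R$ with $2^{m-2}N\ge10L/u$. The numbers $N$, $L/u$ and $A^2$ have order $\sqrt L$ and do not depend on $\Lambda$. We may therefore fix $\Lambda$ so large that
$$\Lambda^{-2}\le\omega,\qquad Nd\le\omega,\qquad A\sqrt{Rd}\le\frac\eta2,\qquad\frac{24R\sqrt L}{\eta\Lambda}\le\frac L{2u},\qquad\frac{30\sqrt L}{\eta\Lambda}\le\frac N{2R}.\tag{4}$$

We use the $MN$ times $p+\nu d$, where $p$ is a site and $0\le\nu<N$. Divide the indices $\nu$ into *blocks* of $R$ consecutive values. The $M$ times belonging to the first index of a block are its *test times*.

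*Patterns.* For each $\nu$ and each nonempty $S\subset[m]$, take
$$P^+(\nu,S):=\{(p(j,S\setminus\{j\})+\nu d,\ j,\ +1):j\in S\},$$
$$P^-(\nu,S):=\{(p(j,[m]\setminus S)+\nu d,\ j,\ -1):j\in S\}.$$
Condition (b) holds for $i\in S$ by its own thorn, and for $i\notin S$ by any thorn. For each block, also take all *test patterns* $\{(t_j,j,\sigma_j):j\in[m]\}$, where the $t_j$ are distinct test times of the block and the signs are arbitrary. There are at most $R$ of these per block.

The total number of patterns is at most
$$2^{m+1}N+N\le100L/u+O(1)\le C\sqrt{mL}.$$
Eventually the sample contains a center as in Lemma 4 for each pattern. By Lemma 1, it suffices to show that these centers catch every tame sample path of norm at most $r/2$. Suppose that $z$ is tame, that $\|z\|\le r/2$, and that none of them catches $z$.

*Locating $z$.* Call a block *good* if $D\le\eta$ at all its test times. By Lemma 3, at most $30\sqrt L/(\eta\Lambda)$ test times have $D>\eta$. By (4), at least half of the blocks are good.

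In a good block, say that $j$ is *far* at a test time if $|z-y_j|>2\eta$ there. At each test time at most one index is not far. Suppose that every index is far somewhere. Given any two indices, at least one is far at each of the $M\ge m$ test times. Hall's theorem therefore assigns distinct test times to all the indices, with each index far at its own time. With suitable signs this is a test pattern satisfying (2), a contradiction.

Hence each good block has an index $j$ with $|z-y_j|\le2\eta$ at all its test times. Between a test time and the other times of the block at that site, $z$ changes by at most $\eta+\lambda Rd+A\sqrt{Rd}\le2\eta$. Consequently
$$|z-y_j|\le5\eta\quad\text{at all times of the block}.\tag{5}$$

*Pairs of patterns.* For $\nu$ in a good block with index $j$, and for $T\subset[m]\setminus\{j\}$, pair $P^+(\nu,T\cup\{j\})$ with $P^-(\nu,[m]\setminus T)$. This gives at least $2^{m-2}N\ge10L/u$ disjoint pairs.

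By Lemma 3 and (4), at most $L/u$ of our times have $D>0$. Each time occurs in exactly two of the patterns $P^\pm$. So at least $8L/u$ pairs have $D=0$ at all their thorn times.

Consider such a pair. Every thorn $(t,i,\sigma)$ with $i\ne j$ has $\sigma(y_j(t)-y_i(t))\ge8\eta$, so it satisfies (2) by (5). The two remaining thorns have opposite signs and the same time $t=p(j,T)+\nu d$. Neither ball contains $z$, and hence $|z(t)-y_j(t)|\le\rho$.

Thus $z$ is within $\rho$ of the path $y_j$ associated with the site at $8L/u$ or more of the $MN$ times. By the Markov property, the set of all paths with this property has measure at most
$$2^{MN}\big(\rho/\sqrt d\big)^{8L/u}=\exp\big(-4L+O(\sqrt L\log L)\big)\le n^{-3}.$$
Eventually it contains no sample path. □

**Proof of the lower bound.** Let $x_1,\dots,x_k$ be tame, with $k\le L$. We show that their balls leave measure at least $e^{-CkU}$ uncovered. Taking $k=\lfloor c\sqrt{mL}\rfloor$ with $c$ small makes this at least $n^{-1/2}$, and Lemma 2 then applies.

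Apply Lemma 5 to each center and average over $j$. We obtain a single path $y=y_j$ for which the corresponding data $t_i,\sigma_i,e_i(\ell)$ of the centers satisfy
$$\sum_{i=1}^k\sum_{\ell\ge U}e_i(\ell)\le216kU^2.\tag{6}$$
We shall choose *targets* $(\tau,v,w)$ such that $z$ lies in none of the balls if
$$|z(\tau)-y(\tau)-v|\le\sqrt w\quad\text{for every target}.\tag{7}$$

*Choice of targets.* We proceed in rounds $q=0,1,\dots$, starting with $S_0:=[k]$ and stopping when $S_q$ is empty. Let $U_q:=(3/2)^qU$. By (6), there is an integer $\ell_q\in[U_q,5U_q/4]$ such that
$$\sum_{i\in S_q}e_i(\ell_q)\le CkU(2/3)^q .$$
Let $\bar e_q$ be twice the average of these numbers $e_i(\ell_q)$, and set $S_{q+1}:=\{i\in S_q:e_i(\ell_q)>\bar e_q\}$. Then $|S_q|\le k2^{-q}$. Put
$$\theta_q:=2^{-\ell_q/2}\Big(\sqrt{\bar e_q}+(2C_0+1)\sqrt{\ell_q}\Big).$$

Consider each cell of level $\ell_q$ containing $p\ge1$ of the times $t_i$, $i\in S_q$, counted with multiplicity. Choose in it an open interval of length $2^{-\ell_q}/(2p)$ containing none of these times. Place targets at the two trisection points, with values $v=\theta_q$ and $v=-\theta_q$, and with $w:=2^{-\ell_q}/(12p)$. By (3), condition (7) puts $z$ outside $B(x_i)$ for all $i\in S_q\setminus S_{q+1}$.

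*Separation.* A target of round $q$ is at distance at least $2w$ from $0$, from the other targets of that round, and from every $t_i$ with $i\in S_q$. Every later target is within
$$2^{-\ell_{q+1}}\le2^{-U/4}2^{-\ell_q}\le w$$
of one of these $t_i$, and has a smaller value of $w$. Therefore every target is at distance at least its own $w$ from $0$ and from all other targets.

*Probability.* Order the targets by time, preceded by $(0,0,0)$. Let $(\tau',v',w')$ and $(\tau,v,w)$ be consecutive. Given the path up to $\tau'$, satisfying (7) so far, the probability of (7) at $\tau$ is at least
$$c\sqrt w\,\exp\left(-\frac{\big(|y(\tau)-y(\tau')|+|v|+|v'|+\sqrt w+\sqrt{w'}\big)^2}{2(\tau-\tau')}\right).$$
By (Y1), the boundedness of $y$, and $w\le2^{-U}$, we have $(y(\tau)-y(\tau'))^2/(\tau-\tau')\le C\log(1/w)$. The negative logarithm of the probability of (7) is thus at most
$$C\sum_{\text{targets}}\Big(\log\frac1w+\frac{v^2}w\Big)\le C\sum_q|S_q|(\bar e_q+\ell_q)\le CkU\sum_q\Big[\big(\tfrac23\big)^q+\big(\tfrac34\big)^q\Big]\le CkU.\qquad\square$$

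### 3.2. The non-target class $\{0\}$ yields an exact constant

**Theorem 2.** *Let $\mathscr Y=\{0\}$ and use the supremum distance. Then $\gamma/\sqrt{2\log n}\to1$ almost surely.*

Fix $\varepsilon\in(0,1/10)$. The parameters of the preceding proofs are now chosen afresh.

**Proof of the upper bound.** Put
$$E:=(1-\varepsilon)\sqrt{2L},\quad\delta:=e^{-2E},\quad A:=L^{3/8},\quad\lambda:=10\sqrt{L/\varepsilon},\quad r:=\frac{\varepsilon^2L}{32\lambda}.$$
Let $g_0$ be the continuous even function that is linear on $[0,\delta]$, vanishes at $0$, and satisfies $g_0(s)^2=s(\log(s/\delta)+\varepsilon E)$ for $s\ge\delta$. Direct integration gives $\int_{-1}^1g_0'^2=(1+\varepsilon)E^2+O(E)$. Set
$$g(s):=g_0(s)+\lambda|s|+A\min(\sqrt{|s|},\sqrt L|s|),\qquad\varphi_t:=(r-g(\cdot-t))_+ .$$
On $|s|\le r/\lambda$, the last two terms of $g$ have energies $\varepsilon^2L/16$ and $o(L)$. Minkowski's inequality gives $\mathscr E(\varphi_t)\le2(1-\varepsilon/4)L$.

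Take $N:=\lceil(1+3\varepsilon)L/E\rceil$ times $t\in[1/4,3/4]$ with spacing $d:=1/(2N)$. For each of them, the condition
$$|b(t+s)-b(t)|\le L^{1/8}\sqrt{|s|\vee\delta}\quad\text{for all }s$$
is symmetric. Its probability tends to one, by the reflection principle on $O(\sqrt L)$ dyadic ranges of $|s|$. By (G2), the sample eventually contains centers of both forms $\pm\varphi_t+b$, with $b$ satisfying this condition, for all $N$ times.

Let $z$ be tame, with $\|z\|\le r/2$, and suppose that these $2N$ balls miss $z$. At each time $t$, consider the center $x$ whose sign agrees with that of $z(t)$. Its radius is at least $|x(t)|$, so $z$ can leave its tube only through the spike. Hence, for some $s$,
$$|z(t+s)-z(t)|\ge|z(t)|+g(s)-L^{1/8}\sqrt{|s|\vee\delta}.\tag{8}$$
By Lemma 3, $D(t)=0$ at $(1-\varepsilon)N$ or more of the times. At these times (8) forces $|s|<1/L$.

Let $s'$ be the largest number of the form $\delta(1+1/L)^i$, $i\ge0$, not exceeding $|s|\vee\delta$. Then (8) and tameness give
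$$|z(t)|\le L\sqrt{s'},\qquad\sup_{|v|\le(1+1/L)s'}|z(t+v)-z(t)|\ge\sqrt{s'\log(s'/\delta)}.\tag{9}$$
Here the term $\varepsilon E$ in $g_0$ absorbs the error $L^{1/8}$.

Under $\mu$, condition on the path up to $t-d/2$. The second event in (9) has probability at most $C\sqrt{\delta/s'}$. Given also the increments on $[t-2/L,t+2/L]$, the first has probability at most $CL\sqrt{s'/d}$. There are $O(L^{3/2})$ possible values of $s'$, so the conditional probability that (9) holds for one of them is at most $L^3e^{-E}$.

Thus $z$ belongs to a fixed set of measure at most
$$2^N(L^3e^{-E})^{(1-\varepsilon)N}\le n^{-1-\varepsilon}.$$
The probability that this set contains more than $2/\varepsilon$ sample paths is at most $n^{-2}$. Add those paths as centers and apply Lemma 1. Eventually
$$\gamma\le2N+O(1)=\frac{1+3\varepsilon}{1-\varepsilon}\sqrt{2L}+O(1).\qquad\square$$

**Proof of the lower bound.** Now put $E:=\sqrt{2L}$. Extend paths to $\mathbb R$ by their endpoint values, and define
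$$F_t(x)^2:=\sum_\pm\int_0^{2E}\big(x(t\pm e^{-u})-x(t)\big)^2e^u\,du .$$
Hardy's inequality gives $F_t(h)^2\le4\mathscr E(h)$, and $\int F_t^2d\mu\le4E$. By (G1),
$$\mu\big(F_t^2>(8+\varepsilon/2)L\big)\le n^{-1-\varepsilon/16+o(1)}.$$
Take a union bound over the sample and a time grid of mesh $e^{-4E}$. Tameness extends the estimate to all $t$. Apply the Borel–Cantelli lemma along powers of two, noting that $F_t$ increases with $n$. Together with (G4), this shows that eventually every sample path is tame and satisfies
$$\sup_tF_t(x)^2\le(8+\varepsilon)L,\qquad\|x\|\ge1/L.\tag{10}$$

Take $k=\lfloor(1-\varepsilon)E\rfloor$ such paths $x_i$, and let $t_i$ maximize $|x_i|$. Tameness and (10) give $t_i\ge L^{-4}$. By symmetry we may assume that at most $k/2$ centers are *positive*, meaning that $x_i(t_i)>0$.

Let $T$ be the set of times $t_i$ of the other centers. The event $Q:=\{z\ge0\text{ on }T\}$ avoids all their balls. The ball of a positive center is avoided on any event
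$$G=\{z(\tau)\le-\theta\}\quad\text{with}\quad\theta\ge x_i(t_i)-x_i(\tau).$$
For any finite family of these decreasing events, (G5) gives
$$\mu\Big(Q\cap\bigcap G\Big)\ge\mu(Q)\prod\mu(G\mid Q)\ge2^{-k}\prod\mu(G\cap Q).\tag{11}$$

We use two consequences of the reflection principle. Let $s\le L^{-5}$ and $L^{-4}/2\le\alpha<\beta\le1$. The probability that $z>0$ on $[s,\alpha]$ and $z(\alpha)\in[\sqrt s,2\sqrt s]$ is at least $cs^{3/2}$. Given any value $z(\beta)\ge\sqrt s$, the probability that $z>0$ on $[\beta,1]$ is at least $c\sqrt s$. We call these the *outer estimates*.

Put $u_0:=L^{0.45}$ and $s_0:=e^{-u_0}$. Call a positive center *crowded* if $t_i>1-s_0$, or if $(t_i-s_0,t_i+s_0)$ contains more than $L^{1/4}$ points of $T$.

*Centers that are not crowded.* Write $t=t_i$. Consider those $u\in[2u_0,2E]$ for which, with $s=e^{-u}$, no point of $T$ has distance from $t$ in $[s/L,Ls]$. They form a set of length $2E-o(E)$. Averaging (10) over this set and the two signs, we find $\tau=t\pm s$ such that $\theta:=x_i(t)-x_i(\tau)$ satisfies
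$$\frac{\theta^2}{2s}+\frac u2\le(1+o(1))\left(\frac{(8+\varepsilon)L}{8E}+\frac E2\right)\le\Big(1+\frac\varepsilon8\Big)E.\tag{12}$$

Require that
$$z(t\pm s_0)\in[\sqrt{s_0},2\sqrt{s_0}],\qquad z(t)\in[\sqrt s,2\sqrt s],\qquad z(\tau)\in[-\theta-\sqrt s,-\theta],$$
and that $z\ge0$ on $T\setminus(t-s_0,t+s_0)$. Since $\theta=O(L^{1/4}\sqrt s)=o(\sqrt{s_0})$, the Gaussian transition densities and the outer estimates give probability at least
$$c\,s_0^2\sqrt s\,\exp\big(-(\theta+3\sqrt s)^2/(2s)\big).$$

Given these four values, the path between them consists of Brownian bridges. At each remaining point of $T$, either the conditional mean is nonnegative, or it is at least $-\theta-\sqrt s$ and the conditional variance is at least $(L-1)s/2$. So $z\ge0$ there with probability at least $1/3$. By (G5), this holds at all the remaining points with probability at least $3^{-L^{1/4}}$. Using (12), we conclude that
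$$\mu(G\cap Q)\ge e^{-(1+\varepsilon/4)E}.$$

*Crowded centers.* A maximal $2s_0$-separated set of their times has at most $kL^{-1/4}+1=O(L^{1/4})$ elements. Assign each crowded center to one such time $t$ within $2s_0$ of its own time.

For a given $t$, choose $u$ uniformly from $[u_0/4,u_0/2]$, and put $s=e^{-u}$, $\tau=t-s$ and $s'=sL^{-0.1}$. The probability that $T$ meets $(\tau-s',\tau+s')$ is $O(kL^{-0.1}/u_0)=o(1)$. For each assigned center, (10), Markov's inequality and tameness show that, with probability $1-o(1)$,
$$x_i(t_i)-x_i(\tau)\le\theta:=2L^{0.3}\sqrt s .$$
Some choice of $u$ therefore leaves $(\tau-s',\tau+s')$ free of $T$ and gives an event $G$ that avoids at least half of the assigned balls.

Require $z(\tau\pm s')\in[\sqrt{s'},2\sqrt{s'}]$ and $z(\tau)\in[-\theta-\sqrt{s'},-\theta]$. The outer estimates then give $\mu(G\cap Q)\ge\exp(-CL^{0.7})$. Repeat with the centers that remain. After $O(\log L)$ repetitions for each $t$, all crowded centers have been handled. Their total contribution to the product in (11) is at least $\exp(-O(L^{0.95}\log L))$.

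By (11), the uncovered measure is at least
$$\exp\Big(-\frac k2\Big(1+\frac\varepsilon4\Big)E-o(L)\Big)\ge n^{-1+\varepsilon/2}.$$
Lemma 2 completes the proof. □

### 3.3. The $L^2$ distance yields a power of $n$

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every fixed $m\ge1$, the Wiener-random $\mathscr C_{n,m}$-graph with the $L^2$ distance eventually satisfies $n^c\le\gamma\le n^{1-c}$.*

**Proof.** Let $\xi_k,\eta_k,\zeta_k$ denote the normalized Karhunen–Loève coordinates of $x,y_1,z$. Under $\mu$ such coordinates are independent standard normal variables, and
$$\|x-z\|_2^2=\sum_k\lambda_k(\xi_k-\zeta_k)^2,\qquad\lambda_k=\pi^{-2}(k-\tfrac12)^{-2}.$$
Let $K:=\lfloor\varepsilon L\rfloor$, where $\varepsilon$ is a sufficiently small absolute constant. The constants $C$ below do not depend on $\varepsilon$. The weights $\beta_k:=\lambda_k/\lambda_{2K}$ satisfy
$$\sum_{k\le2K}\log\beta_k\le CK,\qquad1\le\beta_k\le4\quad(K<k\le2K),\qquad\sum_{k>2K}\beta_k\le2K .$$
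Define $F(x)^2:=\sum_k\min(\beta_k,1)\xi_k^2$. Its mean is at most $4K$, and $F(h)^2\le\mathscr E(h)$. By (G1), eventually $F(y_1)\le4\sqrt K$ and $F(X_i)\le3\sqrt L$ for all $i\le n$.

*Lower bound.* Write $\zeta^*:=(\zeta_k)_{K<k\le2K}$. Let $Z$ be the set of paths with
$$|\zeta_k-\eta_k|\le\frac1{\beta_k}\ \ (k\le K),\qquad\frac{\sqrt L}{10}\le|\zeta^*|\le\frac{\sqrt L}5,\qquad\sum_{k>2K}\beta_k\zeta_k^2\le4K .$$
These three conditions are independent and have probabilities at least $e^{-CK}$, $e^{-CK-L/50}$ and $1/2$. Thus $\mu(Z)\ge n^{-1/2}$.

Suppose that $F(x)\le3\sqrt L$ and $z\in Z\cap B(x)$. The inequality $\|z-x\|_2<\|y_1-x\|_2$ reads
$$\sum_k\beta_k(\zeta_k-\eta_k)^2<2\sum_k\beta_k(\xi_k-\eta_k)(\zeta_k-\eta_k).$$
The left side is at least $L/200$. By Cauchy–Schwarz, the right side is at most $2\langle v,\zeta^*\rangle+C\sqrt{KL}$, where $v:=(\beta_k(\xi_k-\eta_k))_{K<k\le2K}$ has $|v|\le16\sqrt L$. For small $\varepsilon$ it follows that $\langle v,\zeta^*\rangle\ge L/500$. The angle between $v$ and $\zeta^*$ therefore has cosine at least $1/1600$.

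Given $Z$, the direction of $\zeta^*$ is uniform in $\mathbb R^K$, so this cap has probability at most $e^{-cK}$. Hence $\mu(Z\cap B(x))\le n^{-c_1}\mu(Z)$ for an absolute $c_1\in(0,1/4)$. By Chernoff's bounds, eventually $Z$ contains at least $n\mu(Z)/2$ sample paths, while each $B(X_i)$ contains at most $3n^{1-c_1}\mu(Z)$ of them. Thus $\gamma\ge n^{c_1}/6$.

*Upper bound.* We use the familiar relation between entropy and small balls (Kuelbs and Li, 1993). Classify the paths with $F\le3\sqrt L$ by rounding $\sqrt{\beta_k}\xi_k$, $k\le2K$, to a grid of mesh $\sqrt{L/K}$.

The integers $\lfloor|\xi_k|\sqrt{K/L}\rfloor$, $k\le2K$, sum to at most $5K$, so there are at most $2^{7K}$ choices for them. Each choice leaves at most $C\sqrt{\beta_k}$ grid cells in coordinate $k$. There are thus at most $e^{CK}\le\sqrt n$ classes, each of diameter at most
$$a:=\sqrt{38L\lambda_{2K}}\le\frac C{\varepsilon\sqrt L}.$$
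A sample path farther than $a$ from $\mathscr Y$ dominates its class. By (G4) and Chernoff's bound, the other sample paths eventually number at most $2mn^{1-c_2}$, for an absolute $c_2>0$. Therefore $\gamma\le\sqrt n+2mn^{1-c_2}$. □

## 4. Discussion

For Brownian data and fixed $m$, the choice of distance decides whether a class cover needs a power of $n$ exemplars or only $O(\sqrt{\log n})$. The saving does not depend on solving the domination problem exactly. The greedy algorithm is within a factor $1+\log n$ of optimal (Chvátal, 1979), so in the setting of Theorem 1 it eventually returns at most $C\sqrt m\,(\log n)^{3/2}$ balls.

The sublinear dependence on $m$ comes from (Y2), which lets a single tube fit closely against many non-target paths, each at a different time. Although the constants in Theorem 1 are absolute, the sample size at which its bounds take hold depends on $\mathscr Y$ and may be very large. We have not treated the case in which $m$ grows with $n$.

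Two constants remain undetermined. For Brownian $\mathscr Y$ we have not shown that $\gamma/\sqrt{\log n}$ converges, even when $m=1$. The proof of Theorem 2 does not transfer directly, because thorns can be placed where the non-target path has exceptionally large increments. For the $L^2$ distance, the existence and value of $\lim\log\gamma/\log n$ remain open.

## References

Borell, C., 1975. The Brunn–Minkowski inequality in Gauss space. Invent. Math. 30, 207–216.

Cérou, F., Guyader, A., 2006. Nearest neighbor classification in infinite dimension. ESAIM Probab. Statist. 10, 340–355.

Ceyhan, E., 2008. The distribution of the domination number of class cover catch digraphs for non-uniform one-dimensional data. Discrete Math. 308, 5376–5393.

Ceyhan, E., Wierman, J.C., Xiang, P., 2021. Law of large numbers for a two-dimensional class cover problem. ESAIM Probab. Statist. 25, 376–407.

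Chvátal, V., 1979. A greedy heuristic for the set-covering problem. Math. Oper. Res. 4, 233–235.

Dereich, S., Fehringer, F., Matoussi, A., Scheutzow, M., 2003. On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. J. Theoret. Probab. 16, 249–265.

DeVinney, J., Priebe, C.E., 2006. A new family of proximity graphs: class cover catch digraphs. Discrete Appl. Math. 154, 1975–1982.

DeVinney, J., Wierman, J.C., 2002. A SLLN for a one-dimensional class cover problem. Statist. Probab. Lett. 59, 425–435.

Goodman, V., 1988. Characteristics of normal samples. Ann. Probab. 16, 1281–1290.

Karlin, S., Rinott, Y., 1980. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. J. Multivariate Anal. 10, 467–498.

Kontorovich, A., Sabato, S., Weiss, R., 2017. Nearest-neighbor sample compression: efficiency, consistency, infinite dimensions. Advances in Neural Information Processing Systems 30.

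Kuelbs, J., Li, W.V., 1993. Metric entropy and the small ball problem for Gaussian measures. J. Funct. Anal. 116, 133–157.

Li, W.V., Shao, Q.-M., 2001. Gaussian processes: inequalities, small ball probabilities and applications. Handbook of Statistics 19, 533–597.

Priebe, C.E., DeVinney, J.G., Marchette, D.J., 2001. On the distribution of the domination number for random class cover catch digraphs. Statist. Probab. Lett. 55, 239–246.

Xiang, P., Wierman, J.C., 2009. A CLT for a one-dimensional class cover problem. Statist. Probab. Lett. 79, 223–233.
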